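\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{Bi-level ALADIN for degenerate non-convex problems in an optimal number of communication rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bi-level distributed ALADIN is known to converge locally at a quadratic rate under linear independence of the constraints, strict complementarity, and a second-order condition on every subproblem. This paper removes all three hypotheses by changing the coordination step. We require only an error bound for the variables that are passed to the local problems, together with Lipschitz stability of the local solutions. This covers all points satisfying the usual second-order sufficient condition, all quadratic programs, and certain problems whose optimality system has no H\"older error bound. Except for a bounded number of iterations, coordination consists of one sparse positive definite system. For $n_c$ pairwise coupling constraints, accuracy $\varepsilon$ is reached in $O(n_c\log\log(1/\varepsilon))$ rounds of neighbor communication in exact arithmetic, plus a term independent of $\varepsilon$. We prove a matching worst-case lower bound for deterministic decentralized methods with a bounded number of local solves per round.
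\end{abstract}

\section{Introduction}

Optimization problems in power systems and in networked control are often shared among agents, each of which knows only its own model. \emph{Decentralized} algorithms solve such problems by local computation and messages between neighbors. Two questions matter for their use: on which problems is fast convergence guaranteed, and how much communication does it take?

For constrained non-convex problems, the Augmented Lagrangian Alternating Direction Inexact Newton (ALADIN) method \cite{HFD} alternates between local nonlinear programs and a coordination step. Engelmann, Jiang, Houska and Faulwasser \cite{EJHF} condense this step and solve it inexactly by an inner decentralized algorithm. Their Theorem~1 gives local linear or quadratic convergence, depending on the inner accuracy. It assumes the linear independence constraint qualification (LICQ), the strict complementarity condition (SCC), and a second-order sufficient condition (SOSC) for each subproblem separately.

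Later work keeps hypotheses of this type. Decentralized Sequential Quadratic Programming (SQP) \cite{SEF} assumes all three. The sensitivity-based method of \cite{PVG} relaxes the curvature condition to the usual SOSC. The local rate of the barrier variant of ALADIN in \cite{Dai} rests on LICQ, SCC and SOSC, and the local analysis of consensus ALADIN \cite{Du} on positive definite local Hessians. Distributed Newton and Levenberg--Marquardt methods with superlinear rates exist for unconstrained problems \cite{ZYB,FJKM}. We are not aware of a decentralized method with a quadratic rate on degenerate constrained non-convex problems.

More is known for centralized methods. Stabilized SQP needs only SOSC \cite{FS}; see \cite{HS} for a recent extension. The Levenberg--Marquardt method for smooth equations needs only a Lipschitz error bound \cite{YF}. For Karush--Kuhn--Tucker (KKT) systems, Fischer, Herrich, Izmailov and Solodov \cite{FHIS} obtain quadratic convergence from an error bound on each complementarity branch. All these conditions imply an error bound for the entire vector of unknowns.

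We improve \cite[Thm.~1]{EJHF} in its hypotheses and in its conclusion. Theorem~\ref{thm:conv} establishes the same rates without LICQ, SCC or SOSC, and it needs an error bound for only a part of the variables. Theorem~\ref{thm:rounds} bounds the total work of the inner level. If each of the $n_c$ coupling constraints links two agents and $b$ inequalities violate SCC, then accuracy $\varepsilon$ takes
\[
O\big(n_c\,(\log\log(1/\varepsilon)+\Lambda)\big)
\]
rounds of neighbor communication, with an absolute implied constant. Here $\Lambda=2b(b+1)$ under the usual SOSC and for quadratic programs, and $\Lambda=2b\,3^b$ in general. The reason is that each degenerate inequality can disturb at most two outer iterations. Theorem~\ref{thm:lower} shows that the leading term is optimal in the worst case, even on regular problems. All results are local, and they concern a modified coordination step.

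Several ingredients are borrowed. The bi-level structure and the use of sparse local Schur complements come from \cite{EJHF}. The regularization follows \cite{YF}, and the stopping test is of the type studied in \cite{DES,FFH}. Comparing constraints with a fractional power of the residual goes back to \cite{FFK}; see also \cite{W}. Leaving difficult variables to local solves is the idea of nonlinear elimination \cite{LRW}, and batching inner products is that of $s$-step conjugate gradients \cite{CG}. Doubly logarithmic oracle bounds appear in \cite{ASS}, and lower bounds based on distant agents in \cite{SBBLM}.

Section~\ref{sec:prelim} states the problem and the algorithm, and Section~\ref{sec:conv} proves local convergence. Section~\ref{sec:inner} treats the inner level and its communication. Section~\ref{sec:cases} contains a degenerate problem class and the lower bound.

\emph{Notation.} Norms are Euclidean, $\|x\|_\Sigma^2=x^\top\Sigma x$, and $[a]_j$ is the $j$th entry of $a$. The index $k$ counts outer iterations and is dropped when one iteration is considered.

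\section{Preliminaries \& Problem Statement}\label{sec:prelim}

\subsection{Problem and optimality system}
For agents $i\in\cR=\{1,\dots,N\}$, $N\ge2$, consider
\begin{equation}\label{eq:prob}
\min_x\ \sum_{i\in\cR}f_i(x_i)\quad\text{s.t.}\quad h_i(x_i)\le0\ \ (i\in\cR),\qquad Ax:=\sum_{i\in\cR}A_ix_i=0,
\end{equation}
with multipliers $\kappa_i$ and $\lambda\in\mathbb R^{n_c}$. The functions $f_i,h_i$ have locally Lipschitz second derivatives. Equalities may be written as two inequalities, since no constraint qualification will be used.

Let $\cR(l)\neq\emptyset$ be the set of agents for which row $l$ of $A_i$ is nonzero. Agents in a common set $\cR(l)$ are \emph{neighbors}, and we assume that the resulting graph is connected. As in \cite{EJHF}, the problem is \emph{2-assigned} if $|\cR(l)|\le2$ for all $l$.

We first distribute the coupling residual among the agents. Choose an oriented spanning tree on each $\cR(l)$, give each edge a flow variable, and collect these variables in $s$. Let $[E_is]_l$ be the net outflow at agent $i$ in tree $l$, and zero if $i\notin\cR(l)$. The incidence matrix of a tree maps edge flows bijectively onto the vectors with zero sum. Hence there is a linear map $T$ with
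\begin{equation}\label{eq:flow}
\sum_i\|A_ix_i-E_is\|^2=\sum_l\frac{[Ax]_l^2}{|\cR(l)|}+\sum_i\|E_i(s-Tx)\|^2,
\end{equation}
and the last sum is positive definite in $s-Tx$. The shared vector $(\lambda,s)$ has dimension $n_u=\sum_l|\cR(l)|\ge N$. For 2-assigned problems, $n_u\le2n_c$.

Write $p=(x,\kappa,\lambda,s)$ and $\pi_j(p)=(-[h(x)]_j,[\kappa]_j)$, where $j=1,\dots,n_h$ runs over all inequalities. Define
\[
\Phi(p)=\Big(\big(\nabla f_i(x_i)+\nabla h_i(x_i)\kappa_i+A_i^\top\lambda,\ A_ix_i-E_is\big)_{i\in\cR},\ \pi_1(p),\dots,\pi_{n_h}(p)\Big).
\]
Let $\cK\subset\mathbb R^2$ be the union of the two nonnegative half-axes, and put
\[
\cD=\{0\}\times\cK^{n_h},\qquad r(p)=\dist(\Phi(p),\cD).
\]
The zeros of $r$ are the KKT points of \eqref{eq:prob}, extended by $s=Tx$. We will use the elementary bounds
\begin{equation}\label{eq:min}
|\min(a_1,a_2)|\le\dist(a,\cK)\le\sqrt2\,|\min(a_1,a_2)|,\qquad a\in\mathbb R^2.
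\end{equation}

Fix a KKT point $p^\star$ and a small closed ball $U$ around it, and let $\cZ$ be the set of KKT points in $U$. Let $L\ge1$ bound both $\|\Phi'\|$ and the Lipschitz constant of $\Phi'$ on $U$, so that
\begin{equation}\label{eq:taylor}
\|\Phi(p+d)-\Phi(p)-\Phi'(p)d\|\le L\|d\|^2\qquad(p,\ p+d\in U).
\end{equation}
The inequalities violating SCC form the set $\cB^\star=\{j:\pi_j(p^\star)=0\}$, and $b=|\cB^\star|$.

\subsection{The local step and the standing assumption}
Each agent splits its variables as $x_i=(y_i,w_i)$, where $w_i$ does not enter the coupling constraints and may be void. It uses a weight $\Sigma_i=\operatorname{diag}(\Sigma_i^y,0)$ with $\Sigma_i^y\succ0$. Given $q=(z,\kappa,\lambda,s)$, the \emph{local step} returns $p=(x,\kappa,\lambda,s)$ with
\begin{equation}\label{eq:local}
x_i\in\operatorname*{argmin}_{\xi\in X_i,\ h_i(\xi)\le0}\ f_i(\xi)+\lambda^\top A_i\xi+\frac\rho2\|\xi-z_i\|_{\Sigma_i}^2 .
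\end{equation}
The set $X_i$ is a fixed compact convex neighborhood of $x_i^\star$, which specifies the local solution that is meant. For void $w_i$ this is the usual ALADIN subproblem. We leave $\kappa$ unchanged because \eqref{eq:local} need not have multipliers. Let $\|p\|_\circ$ be the norm of $p$ after deleting the entries $w_i$. The local step does not depend on the deleted entries of $q$.

\begin{assumption}[Partial error bound and stable local step]\label{ass}
There are $c,\chi\ge1$ such that
\begin{enumerate}
\item[(i)] $e(p):=\min_{\hat p\in\cZ}\|p-\hat p\|_\circ\le c\,r(p)$ for all $p$ near $p^\star$;
\item[(ii)] if $\|q-p^\star\|_\circ$ is small, every output $p$ of the local step satisfies $\|p-\hat p\|\le\chi\|q-\hat p\|_\circ$ for all $\hat p\in\cZ$.
\end{enumerate}
\end{assumption}

Part (ii) is the counterpart of the Lipschitz estimate for the local step used in \cite{EJHF}. We call the KKT set \emph{polyhedral} if it coincides near $p^\star$ with a finite union of polyhedra, on each of which all $\pi_j$ are affine.

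\begin{lemma}[Sufficient conditions]\label{lem:suff}
Let all $w_i$ be void. Then (ii) holds for every sufficiently large $\rho$. Moreover, (i) holds and the KKT set is polyhedral in each of the following cases:
\begin{enumerate}
\item[(a)] the usual SOSC holds at $p^\star$, i.e., the Hessian of the Lagrangian of \eqref{eq:prob} is positive on the nonzero vectors of the critical cone;
\item[(b)] all $f_i$ are quadratic, possibly non-convex, and all $h_i$ are affine.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. Section~\ref{sec:flat} shows that with non-void $w_i$, Assumption~\ref{ass} can hold although the KKT system has no error bound.

We measure progress by the computable quantity
\[
\sigma=r(p)+\|p-q\|_\circ,
\]
where $p$ is the output of the local step at $q$. Let $\|q-p^\star\|_\circ$ be small. Then $p$ is near $p^\star$ by (ii), and (i) gives $e(q)\le\|p-q\|_\circ+e(p)\le c\sigma$. Applying (ii) to a point $\hat p$ attaining $e(q)$ yields
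\begin{equation}\label{eq:equiv}
\dist(p,\cZ)\le c_1\sigma,\qquad \sigma\le c_2\,e(q),
\end{equation}
with $c_1=c\chi$ and $c_2=L\chi+\chi+1$.

\subsection{Bi-level ALADIN with least-squares coordination}
For a closed set $\mathcal C$ and a forcing term $\eta>0$, put
\[
V_{\mathcal C}(d)=\Big(\dist\big(\Phi(p)+\Phi'(p)d,\ \mathcal C\big)^2+\eta^2\|d\|^2\Big)^{1/2}.
\]
The inner level has to deliver a step $d$ that passes the test
\begin{equation}\label{eq:test}
V_\cD(d)\le M\eta\sigma,
\end{equation}
where $M$ is a parameter. Algorithm~\ref{alg:outer} states the outer level.

\begin{algorithm}[h]
\caption{Bi-level ALADIN with least-squares coordination}\label{alg:outer}
\textbf{Initialization:} $q^0$ and parameters $\Sigma_i,\rho,M$.\\
\textbf{Repeat} for $k=0,1,\dots$:
\begin{enumerate}
\item \emph{Local step:} Obtain $p^k$ from $q^k$ by \eqref{eq:local} and evaluate $\sigma_k$.
\item \emph{Coordination:} Choose $\eta_k\ge\sigma_k$ and find $d^k$ satisfying \eqref{eq:test}. If $\sigma_k=0$, take $d^k=0$.
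\item \emph{Update:} $q^{k+1}=p^k+d^k$.
\end{enumerate}
\end{algorithm}

\section{Local Convergence Analysis}\label{sec:conv}

Test \eqref{eq:test} controls both the linearized residual and the length of the step. The first gives progress, and the second keeps the iterates from drifting along a non-isolated solution set.

\begin{theorem}[Convergence without LICQ, SCC or SOSC]\label{thm:conv}
Let Assumption~\ref{ass} hold and let $M\ge M_0:=2Lc_1^2$. There are $\bar\eta\in(0,1]$ and $C,\delta>0$ with $C\bar\eta\le\frac12$ such that the following holds if $\|q^0-p^\star\|_\circ\le\delta$. In every iteration $\sigma_k\le\bar\eta$, and \eqref{eq:test} is solvable for each $\eta_k\in[\sigma_k,\bar\eta]$. For all such forcing terms and steps there is a KKT point $p^\infty$ with
\[
\|q^{k+1}-p^\infty\|_\circ\le C\eta_k\|q^k-p^\infty\|_\circ,\qquad
\|p^k-p^\infty\|\le\chi\|q^k-p^\infty\|_\circ
\]
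for all $k$. Thus the convergence is linear. It is superlinear if $\eta_k\to0$, and quadratic if $\eta_k=O(\sigma_k)$.
\end{theorem}

\begin{proof}
Suppose that $\|q^k-p^\star\|_\circ$ is small. Let $\hat p\in\cZ$ be nearest to $p^k$. By \eqref{eq:taylor} and \eqref{eq:equiv},
\begin{equation}\label{eq:solv}
V_\cD(\hat p-p^k)\le Lc_1^2\sigma_k^2+c_1\eta_k\sigma_k\le M_0\eta_k\sigma_k,
\end{equation}
so the test is solvable. Any step that passes it has $\|d^k\|\le M\sigma_k$. Hence $q^{k+1}$ is near $p^\star$ in the full norm, and \eqref{eq:taylor} gives
\[
r(q^{k+1})\le M\eta_k\sigma_k+LM^2\sigma_k^2\le2LM^2\eta_k\sigma_k .
\]
With $C_1=2cc_2LM^2$, part (i) and \eqref{eq:equiv} imply
\begin{equation}\label{eq:rec}
\sigma_{k+1}\le C_1\eta_k\sigma_k,\qquad\|q^{k+1}-q^k\|_\circ\le(1+M)\sigma_k .
\end{equation}
Put $C=2(1+M)c_2C_1$ and $\bar\eta=1/(2C)$. Then $\sigma_{k+1}\le\sigma_k/2$. Since $\sigma_0\le c_2\delta$, induction gives $\|q^k-p^\star\|_\circ\le(1+2(1+M)c_2)\delta$. For small $\delta$, all estimates above therefore hold for every $k$, and $\sigma_k\le\bar\eta$.

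Let $p^\infty$ be a cluster point of $(p^k)$. It lies in $\cZ$ because $r(p^k)\le\sigma_k\to0$. As $\|p^k-q^k\|_\circ\to0$, summing \eqref{eq:rec} yields
\begin{equation}\label{eq:tail}
\|q^k-p^\infty\|_\circ\le2(1+M)\sigma_k .
\end{equation}
Conversely, $\sigma_k\le c_2\|q^k-p^\infty\|_\circ$ by \eqref{eq:equiv}. These two bounds and \eqref{eq:rec} give the first asserted inequality and the rates. The second inequality is (ii) with $\hat p=p^\infty$.
\end{proof}

In case (a) of Lemma~\ref{lem:suff}, the limit has the primal part $x^\star$. Its multipliers may differ from those of $p^\star$, which need not be unique.

\section{Decentralized Solution of the Coordination Problem}\label{sec:inner}

The set $\cD$ is not convex, so it is not evident that \eqref{eq:test} can be met with little communication. We replace $\cD$ by subspaces and bound the number of subspaces that have to be tried. Throughout this section, $\sigma>0$ and $\eta=M\sigma\le1$.

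\subsection{Condensing}
\begin{definition}[Patterns]
A \emph{pattern} is a subspace $P=\{0\}\times\prod_jP_j$, where each $P_j$ is a coordinate axis of $\mathbb R^2$ or $\{0\}$. The minimizer of $V_P$ is denoted by $d_P$. Let $t_j=\|\pi_j(p)\|$, and let $\cN_j$ be the axis of the larger entry of $\pi_j(p)$, with ties broken arbitrarily. The \emph{threshold pattern} $P(\tau)$ has $P_j=\{0\}$ if $t_j\le\tau$, and $P_j=\cN_j$ otherwise.
\end{definition}

Split $d$ into the private parts $v_i=(\Delta x_i,\Delta\kappa_i)$ and the shared part $u=(\Delta\lambda,\Delta s)$. Each component of $\Phi$ belongs to one agent. Hence
\[
V_P(d)^2=\eta^2\|u\|^2+\sum_i\big(\|F_i+J_iv_i+G_iu\|^2+\eta^2\|v_i\|^2\big).
\]
Here $F_i$ lists the components of $\Phi(p)$ of agent $i$ that $P$ requires to vanish, $J_i$ is their Jacobian in $(x_i,\kappa_i)$, and $G_iu=(A_i^\top\Delta\lambda,-E_i\Delta s,0)$. With $W_i=(J_iJ_i^\top+\eta^2I)^{-1}$, minimization over $v_i$ gives
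\begin{equation}\label{eq:back}
v_i=-J_i^\top W_i(F_i+G_iu).
\end{equation}
What remains is the condensed system
\begin{equation}\label{eq:cond}
\Big(\eta^2I+\sum_iS_i\Big)u=\sum_ig_i,\qquad S_i=\eta^2G_i^\top W_iG_i,\quad g_i=-\eta^2G_i^\top W_iF_i .
\end{equation}
The data $S_i\succeq0$ and $g_i$ are computed locally. They vanish outside the entries \emph{held} by agent $i$, namely the multipliers of its coupling rows and the flows on its edges. Thus \eqref{eq:cond} has the form for which the inner solvers of \cite{EJHF} were designed. It is positive definite whatever the ranks of the constraint Jacobians and the signs of the Hessians.

\subsection{Choice of the pattern}
A \emph{trial} with pattern $P$ and constant $m$ applies any convergent solver to \eqref{eq:cond} and recovers $d$ from \eqref{eq:back}. It is \emph{accepted} as soon as $V_\cD(d)\le m\eta\sigma$. It is \emph{rejected} if the residual of \eqref{eq:cond} has norm at most $\eta^3\sigma$ and this inequality still fails.

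The residual has the same norm as the gradient of $\frac12V_P^2$ at $d$, and this function is $\eta^2$-strongly convex. At a rejection we therefore have $\|d-d_P\|\le\eta\sigma$. Since $V_\cD$ is $2L$-Lipschitz,
\begin{equation}\label{eq:accept}
V_\cD(d_P)\le(m-2L)\eta\sigma\quad\Longrightarrow\quad\text{the trial is accepted.}
\end{equation}

\begin{algorithm}[h]
\caption{Coordination step}\label{alg:inner}
\textbf{Input:} $p$, $\sigma$ and $\eta=M\sigma$. Put $\cB=\{j:t_j\le\sigma^{2/3}\}$.
\begin{enumerate}
\item \emph{First trial:} Try $P(\sigma^{2/3})$ with constant $M$.
\item \emph{Fallback:} After a rejection, run trials with constant $\sqrt M$ until one is accepted. Begin with $P(\tau)$ for $\tau\in\{0\}\cup\{t_j:j\in\cB\}$. Continue with all other patterns that have $P_j=\cN_j$ for $j\notin\cB$.
\end{enumerate}
\end{algorithm}

Near $p^\star$ we have $\cB\subset\cB^\star$, so the fallback list has at most $3^b$ entries. From now on we assume
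\begin{equation}\label{eq:M}
\sqrt M\ge\max\{18L\chi,\ 2M_0,\ b\},\qquad\text{and}\quad\sqrt M\ge Lc_1(24LH)^{b+1}\ \text{ in the polyhedral case},
\end{equation}
where $H$ is the constant of Lemma~\ref{lem:hoff} in the Appendix. Neighborhoods of $p^\star$ are chosen after $M$.

By \eqref{eq:min}, the smaller entry of $\pi_j(p)$ has modulus at most $\sigma$. Consequently,
\begin{equation}\label{eq:sign}
t_j>2\sigma\quad\Longrightarrow\quad\text{the entry of $\pi_j(p)$ along $\cN_j$ is at least }t_j-\sigma .
\end{equation}

\begin{lemma}[Good thresholds]\label{lem:good}
Let $1\le K\le M/L$ and $P=P(\tau)$, and let $\hat p\in\cZ$ satisfy $\|\hat p-p\|\le K\sigma$. Suppose that $t_j>8LK\sigma$ whenever $t_j>\tau$, and that
\[
\sum_{j:\,t_j\le\tau}\|\pi_j(\hat p)\|^2\le(K\eta\sigma)^2 .
\]
Then $V_\cD(d)\le V_P(d)$ whenever $\|d\|\le6K\sigma$, and $V_\cD(d_P)\le V_P(d_P)\le3K\eta\sigma$.
\end{lemma}

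\begin{proof}
Let $t_j>\tau$. By \eqref{eq:sign}, every $a\in\mathbb R^2$ within $6LK\sigma$ of $\pi_j(p)$ has a positive entry along $\cN_j$, so $\dist(a,\cK)\le\dist(a,\cN_j)$. For the other indices, $P_j=\{0\}\subset\cK$. This proves the first claim.

Taking $a=\pi_j(\hat p)\in\cK$ shows that $\pi_j(\hat p)\in\cN_j$ whenever $t_j>\tau$. Hence $\dist(\Phi(\hat p),P)\le K\eta\sigma$. By \eqref{eq:taylor} and $LK\sigma\le\eta$,
\[
V_P(d_P)\le V_P(\hat p-p)\le K\eta\sigma+LK^2\sigma^2+K\eta\sigma\le3K\eta\sigma .
\]
In particular $\|d_P\|\le3K\sigma$, so the first claim applies to $d_P$.
\end{proof}

\begin{lemma}[Success of the fallback]\label{lem:fall}
Let Assumption~\ref{ass} and \eqref{eq:M} hold, and let $\|q-p^\star\|_\circ$ be small. Then the fallback accepts a trial. If the KKT set is polyhedral, it does so within $b+1$ trials.
\end{lemma}

\begin{proof}
By \eqref{eq:accept} and \eqref{eq:M}, it suffices to find a listed pattern with $V_\cD(d_P)\le\frac12\sqrt M\eta\sigma$.

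Let $(\bar d,\bar a)$ minimize the convex function $\|\Phi(p)+\Phi'(p)d-a\|^2+\eta^2\|d\|^2$ subject to $a\in\cD$. A minimizer exists by coercivity, and $V_\cD(\bar d)\le M_0\eta\sigma$ by \eqref{eq:solv}. Let $\bar a_j\in\cK$ be the $j$th pair of $\bar a$, and put $P_j=\operatorname{span}\{\bar a_j\}$. All points of $P$ close to $\bar a$ lie in $\cD$. Hence $(\bar d,\bar a)$ is a local, and thus a global, minimizer subject to $a\in P$. This means $\bar d=d_P$. Furthermore,
\[
\|\bar a_j-\pi_j(p)\|\le V_\cD(\bar d)+L\|\bar d\|\le(1+L)M_0\sigma<\sigma^{2/3}-\sigma
\]
for small $\sigma$. By \eqref{eq:sign}, $P_j=\cN_j$ for $j\notin\cB$, so $P$ is listed.

In the polyhedral case put $K_\ell=Lc_1(24LH)^\ell$. For small $\sigma$, the $b+1$ intervals $(K_\ell\sigma,K_{\ell+1}\sigma]$, $0\le\ell\le b$, lie below $\sigma^{2/3}$. As $|\cB|\le b$, one of them contains no $t_j$. Fix this $\ell$ and let $\mathcal J=\{j:t_j\le K_\ell\sigma\}\subset\cB^\star$.

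By \eqref{eq:equiv}, a point $\hat p\in\cZ$ nearest to $p$ satisfies $\|\pi_j(\hat p)\|\le2K_\ell\sigma$ for $j\in\mathcal J$. Lemma~\ref{lem:hoff} provides $\tilde p\in\cZ$ with $\pi_j(\tilde p)=0$ on $\mathcal J$ and $\|\tilde p-p\|\le K\sigma$, where $K=3HK_\ell$. For $j\notin\mathcal J$ we have $t_j>K_{\ell+1}\sigma=8LK\sigma$. Since $8LK\le\sqrt M$, Lemma~\ref{lem:good} applies to $\tilde p$ and $P=P(K_\ell\sigma)$, and gives $V_\cD(d_P)\le\frac12\sqrt M\eta\sigma$. This pattern is one of the at most $b+1$ threshold patterns at the head of the list.
\end{proof}

\subsection{Communication analysis}
In one \emph{round}, an agent may compute locally and then send to each neighbor one real number per entry of $u$ that both hold. There is no coordinator. We fix a rooted spanning tree of the network in advance. By pipelining along this tree, $m$ network-wide sums or maxima are made known to all agents in at most $2(m+N)$ rounds.

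\begin{lemma}[Cost of one trial]\label{lem:cost}
In exact arithmetic, a trial can be carried out in $O(n_u)$ rounds, with an absolute implied constant.
\end{lemma}

\begin{proof}
Write \eqref{eq:cond} as $Su=g$ and let $n=n_u$. Assembling $g$ takes one round, and so does each product with $S$. After $n+1$ rounds, every agent knows its entries of $g,Sg,\dots,S^ng$. The moments $\mu_a=g^\top S^ag$, $0\le a<2n$, are inner products of these vectors. Assigning each entry to one of its holders turns them into $2n$ network-wide sums. These take at most $6n$ rounds, since $N\le n$.

Each agent then computes the minimum-norm solution of
\[
\sum_{a=0}^{n-1}\mu_{a+a'+1}\,\alpha_a=\mu_{a'}\qquad(0\le a'<n)
\]
and forms its entries of $u=\sum_a\alpha_aS^ag$. These equations say that $Su-g$ is orthogonal to the span of $g,\dots,S^{n-1}g$. This span contains $S^{-1}g$ by the Cayley--Hamilton theorem. So the equations are solvable, and $S\succ0$ forces $u=S^{-1}g$. Back substitution is local, and evaluating $V_\cD(d)^2$ takes one more sum.
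\end{proof}

We can now bound the cost of a whole run.

\begin{theorem}[Total communication]\label{thm:rounds}
Let Assumption~\ref{ass} and \eqref{eq:M} hold. Run Algorithm~\ref{alg:outer} with $\eta_k=M\sigma_k$ and with Algorithm~\ref{alg:inner} as coordination step. If $\|q^0-p^\star\|_\circ$ is sufficiently small, then:
\begin{enumerate}
\item[(a)] The iterates converge quadratically to a KKT point $p^\infty$ in the sense of Theorem~\ref{thm:conv}, and $\|p^k-p^\infty\|\le2^{-2^k}$.
\item[(b)] The fallback is entered in at most $2b$ outer iterations.
\item[(c)] For $0<\varepsilon\le\frac14$, accuracy $\|p^k-p^\infty\|\le\varepsilon$ is reached after at most $\lceil\log_2\log_2(1/\varepsilon)\rceil+\Lambda$ trials. Here $\Lambda=2b(b+1)$ if the KKT set is polyhedral, and $\Lambda=2b\,3^b$ otherwise. With the solver of Lemma~\ref{lem:cost}, this takes
\[
O\big(n_u(\log_2\log_2(1/\varepsilon)+\Lambda)\big)
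\]
rounds, with an absolute implied constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:fall}, Algorithm~\ref{alg:inner} returns a step satisfying \eqref{eq:test}. If $M\sigma_0\le\bar\eta$, the induction in Theorem~\ref{thm:conv} applies, and \eqref{eq:rec} becomes
\begin{equation}\label{eq:quad}
\sigma_{k+1}\le C_2\sigma_k^2,\qquad C_2=C_1M\ge2\chi(1+M).
\end{equation}
For $C_2\sigma_0\le\frac12$, part (ii) and \eqref{eq:tail} give $\|p^k-p^\infty\|\le C_2\sigma_k\le2^{-2^k}$.

(b) Put $\theta_j=\|\pi_j(p^\infty)\|$. Call iteration $k$ \emph{critical} if
\begin{equation}\label{eq:window}
\sigma_k^2<\theta_j\le2\sigma_k^{2/3}\qquad\text{for some }j\in\cB^\star .
\end{equation}
For $k'\ge k+2$ and small $\sigma_0$, \eqref{eq:quad} gives $2\sigma_{k'}^{2/3}\le2C_2^2\sigma_k^{8/3}\le\sigma_k^2$. So each $j$ satisfies \eqref{eq:window} for at most two values of $k$, and at most $2b$ iterations are critical.

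Suppose that the first trial is rejected in a non-critical iteration $k$. Then the step comes from the fallback, so $\|d^k\|\le\sqrt M\sigma_k$. Moreover, $\|q^{k+1}-p^\infty\|_\circ\le\sigma_k$ for small $\sigma_0$, by \eqref{eq:tail} and \eqref{eq:quad}. Hence $\|q^k-p^\infty\|_\circ\le(\sqrt M+2)\sigma_k$, and (ii) gives
\begin{equation}\label{eq:K}
\|p^k-p^\infty\|\le K\sigma_k,\qquad K:=3\chi\sqrt M\le\frac M{6L}.
\end{equation}
For small $\sigma_0$ we have $\sigma_k^{2/3}>8LK\sigma_k$. Every $j\in\cB$ thus satisfies $\theta_j\le t_j+LK\sigma_k\le2\sigma_k^{2/3}$. As $k$ is not critical, it follows that $\theta_j\le\sigma_k^2$. Therefore
\[
\sum_{j\in\cB}\theta_j^2\le b\sigma_k^4\le(K\eta_k\sigma_k)^2 .
\]
Lemma~\ref{lem:good} now applies with $\hat p=p^\infty$ and $\tau=\sigma_k^{2/3}$. Since $3K\le M-2L$, the first trial is accepted by \eqref{eq:accept}. This is a contradiction.

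(c) The number of trials follows from (a), (b) and Lemma~\ref{lem:fall}. Evaluating $\sigma_k$ takes two sums, and finding the next threshold in decreasing order takes one maximum. The remaining patterns are indexed by a ternary counter, once $\cB$ has been numbered in one pass up and down the tree. Each of these operations takes $O(N)$ rounds, so Lemma~\ref{lem:cost} completes the proof.
\end{proof}

The bound is of interest even under SCC, where $\Lambda=0$. The conjugate gradient method of \cite{EJHF} needs up to $n_c$ inner iterations with two global sums each. On a chain this amounts to order $n_c^2$ rounds per outer iteration, compared with order $n_c$ here.

\subsection{An inner solver without finite termination}
The moment equations in Lemma~\ref{lem:cost} are sensitive to rounding, and the condition number of \eqref{eq:cond} may grow like $\eta^{-2}$. Nevertheless, plain gradient steps retain a linear rate in the number of rounds.

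Write $V_P(d)^2=\|F+Jd\|^2+\eta^2\|d\|^2$, where $F$ and $J$ consist of the rows of $\Phi(p)$ and $\Phi'(p)$ selected by $P$. For a fixed $\omega\ge L^2+1$, consider
\begin{equation}\label{eq:gd}
d_0=0,\qquad d_{t+1}=d_t-\omega^{-1}\big(J^\top(F+Jd_t)+\eta^2d_t\big).
\end{equation}
One such step takes one round.

\begin{proposition}[Gradient steps]
In the setting of Theorem~\ref{thm:rounds}, let the first trial consist of $t=n\lceil\ln(1/\eta_k)\rceil$ steps \eqref{eq:gd}, followed by test \eqref{eq:test}. Start with $n=1$ and double $n$ after each failure of this test. Let the fallback use any convergent decentralized solver. Then (a) remains valid, the fallback is entered finitely often, and accuracy $\varepsilon$ takes $O(\log(1/\varepsilon))$ rounds. The implied constant depends on the problem and on the run.
\end{proposition}

\begin{proof}
The proof of (a) and the count of critical iterations are unchanged. Suppose that there are infinitely many failures. Then $n\to\infty$, and there are non-critical failures with arbitrarily large $k$. For these, \eqref{eq:K} holds and Lemma~\ref{lem:good} applies as before.

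Let $\nu$ be the smallest positive singular value among all row submatrices of $\Phi'(p^\infty)$. By \eqref{eq:K}, $J$ is within $LK\sigma\le\eta$ of such a submatrix. For large $k$, each eigenvalue of $Y=J^\top J+\eta^2I$ is therefore at most $2\eta^2$ or lies in $[\nu^2/4,\omega]$. Hence
\[
V_P(d_t)^2-V_P(d_P)^2=d_P^\top Y(I-Y/\omega)^{2t}d_P\le\max\big\{2\eta^2,\ \omega e^{-t\nu^2/(2\omega)}\big\}\|d_P\|^2 .
\]
Once $n\ge6\omega/\nu^2$ and $\omega\eta\le2$, the maximum equals $2\eta^2$. Then $V_P(d_t)\le\sqrt3\,V_P(d_P)\le6K\eta\sigma$, and so $\|d_t\|\le6K\sigma$. Lemma~\ref{lem:good} gives $V_\cD(d_t)\le M\eta\sigma$, a contradiction.

Thus $n$ stays bounded, and the fallback has finite total cost. By \eqref{eq:quad}, $\ln(1/(C_2\sigma_k))$ at least doubles in each iteration. Its sum over all $k$ with $C_2\sigma_k>\varepsilon$ is therefore at most $2\ln(1/\varepsilon)$. There are $O(\log\log(1/\varepsilon))$ such $k$, and the bound follows.
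\end{proof}

\section{Analytical Case Studies}\label{sec:cases}

\subsection{Problems without a KKT error bound}\label{sec:flat}
Take a problem in variables $y_i$ that falls under case (a) or (b) of Lemma~\ref{lem:suff}. Add private variables $w_i$ and costs $\psi_i(w_i-\zeta_i(y_i))$. Here $\zeta_i$ and $\psi_i$ are smooth, and $0$ is the global minimizer and the only stationary point of $\psi_i$. Choose $X_i=X_i^y\times X_i^w$ with $\zeta_i(X_i^y)\subset X_i^w$.

The KKT points of the new problem are those of the old one, extended by $w_i=\zeta_i(y_i)$. The two stationarity residuals in $y_i$ differ by $\zeta_i'(y_i)^\top\nabla\psi_i$, and $\nabla\psi_i$ is itself a component of the new $\Phi$. So the old residual is locally bounded by a multiple of the new one, and (i) is inherited. The local step returns the old $y_i$ together with $w_i=\zeta_i(y_i)$, so (ii) is inherited as well. Theorems~\ref{thm:conv} and~\ref{thm:rounds} thus apply, however flat the $\psi_i$ are.

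A concrete instance is
\[
\min\ \big(y_1^2+\psi(w_1-y_1)\big)-\tfrac12y_2^2\quad\text{s.t.}\quad -y_1\le0,\quad y_1^2-y_1\le0,\quad y_1-y_2=0,
\]
with $\psi(v)=\exp(-1/v^2)$ and $\psi(0)=0$. Without $w_1$ and $\psi$, the usual SOSC holds at the origin with zero multipliers. The full problem violates LICQ, SCC and SOSC there, and the second objective is strictly concave. Along the $w_1$-axis, $r(p)=|\psi'(w_1)|$ while $\dist(p,\cZ)=|w_1|$. Hence no bound $\dist(p,\cZ)=O(r(p)^\theta)$ with $\theta>0$ holds. The instance lies outside the hypotheses of \cite{EJHF}, and also outside those of the centralized results \cite{FS,FHIS}. Here the quadratic rate is due to the exact local solves.

\subsection{A chain of agents: the matching lower bound}
Consider scalar variables with the $n_c=N-1$ constraints $x_i=x_{i+1}$ and no inequalities. For $0<\delta_0\le1$, let $\mathcal F(\delta_0)$ be the class of instances with smooth $f_i$ such that
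\[
|f_i''-1|\le\tfrac12,\qquad|f_i'''|\le1,\qquad f_i(x)=\tfrac12x^2\ \text{ for }|x|\ge\delta_0 .
\]
These instances satisfy the hypotheses of \cite{EJHF}, and their primal-dual solutions tend to $0$ as $\delta_0\to0$. The constants $L,c,\chi$ can be chosen to depend only on $N$. For small $\delta_0$, Theorem~\ref{thm:rounds} therefore gives accuracy $\varepsilon$ on the whole class in $O(n_c\log\log(1/\varepsilon))$ rounds, starting from $q^0=0$.

We compare this with an arbitrary deterministic algorithm. In each round, every agent makes at most $Q\ge1$ adaptive oracle calls, computes without restriction, and then sends messages of any size to its neighbors. In a call, agent $i$ chooses $\gamma_0\in\mathbb R$ and $\gamma_1,\gamma_2\ge0$, not both zero. It receives the unique $x$ with $\gamma_1x+\gamma_2f_i'(x)=\gamma_0$, together with the value and all derivatives of $f_i$ at $x$. This covers evaluations ($\gamma_2=0$) and exact proximal solves ($\gamma_2=1$). Agents have no other access to the objectives.

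\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that on every instance in $\mathcal F(\delta_0)$, such an algorithm determines the common optimal value of the $x_i$ to within $\varepsilon\in(0,\frac14]$ after $R$ rounds. Then
\[
R\ge n_c\Big(\log_2\log_2\frac1\varepsilon-\log_2\log_2\frac{C_0QN^2}{\delta_0}-2\Big),
\]
where $C_0$ is an absolute constant.
\end{theorem}

\begin{proof}
Fix a smooth function $\beta$ with compact support in $(-1,1)$ and $\beta(t)=t$ for $|t|\le\frac12$. Let $C_\beta\ge2$ bound $|\beta''|$ and $|\beta'''|$. Put $C_0=4C_\beta$, $\Gamma=C_0QN^2$ and $\delta_{\ell+1}=\delta_\ell^2/\Gamma$.

For each $\ell\ge0$ we construct an instance in $\mathcal F(\delta_0)$ with minimizer $\xi_\ell$ such that the interval $I_\ell=(\xi_\ell-\delta_\ell,\xi_\ell+\delta_\ell)\subset(-\delta_0,\delta_0)$ has two properties:
\begin{itemize}
\item all $f_i''$ equal $1$ on $I_\ell$;
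\item no point returned to agent $1$ or $N$ in the first $\ell n_c$ rounds lies in $I_\ell$.
\end{itemize}
For $\ell=0$ take $f_i(x)=x^2/2$.

Given instance $\ell$, let $\beta_\ell(x)=\delta_\ell\,\beta((x-\xi_\ell)/\delta_\ell)$. Add $a\beta_\ell$ to $f_1$ and $a'\beta_\ell$ to $f_N$, where
\[
a,a'\in\mathcal G:=\{2N\delta_{\ell+1}t:\ t\in\mathbb Z,\ |t|\le Qn_c\}.
\]
Since $|a|,|a'|\le\delta_\ell^2/(2C_\beta)$, the modified instance lies in $\mathcal F(\delta_0)$. On the middle half of $I_\ell$, all second derivatives remain $1$, and the total derivative is $N(x-\xi_\ell)+a+a'$. The new minimizer is thus
\[
\xi(a,a')=\xi_\ell-(a+a')/N,
\]
which is within $\delta_\ell/4$ of $\xi_\ell$. The open interval $I(a,a')$ of radius $\delta_{\ell+1}\le\delta_\ell/4$ around it lies in the middle half of $I_\ell$.

The modification vanishes near every point returned to agent $1$ or $N$ in the first $\ell n_c$ rounds. As the oracle equation has a unique solution, these rounds are the same for all $(a,a')$. Information needs $n_c$ rounds to cross the chain. So the at most $Qn_c$ points returned to agent $1$ in the next $n_c$ rounds depend only on $a$, and those returned to agent $N$ depend only on $a'$.

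For fixed $a$, the intervals $I(a,a')$ with $a'\in\mathcal G$ are disjoint, so agent $1$ hits at most $Qn_c$ of them. The same holds for agent $N$ and fixed $a'$. At most $2Qn_c|\mathcal G|<|\mathcal G|^2$ pairs are therefore hit. Any remaining pair defines instance $\ell+1$.

Finally, take $\ell=\lceil R/n_c\rceil$. The two modifications of instance $\ell$ with $a=0$ and $a'=\pm2N\delta_{\ell+1}$ produce the same first $R$ rounds. Their minimizers are $4\delta_{\ell+1}$ apart. Hence
\[
\varepsilon\ge\delta_{\ell+1}\ge(\delta_0/\Gamma)^{2^{\ell+1}} .
\]
Taking logarithms twice and using $R\ge n_c(\ell-1)$ gives the claim.
\end{proof}

As $\varepsilon\to0$, the bounds of Theorems~\ref{thm:rounds} and~\ref{thm:lower} differ by an absolute factor. The lower bound holds however small $\delta_0$ is, so a better initial guess does not change its leading term.

\section{Summary \& Outlook}
With a least-squares coordination step, bi-level ALADIN keeps its local linear and quadratic rates without LICQ, SCC or SOSC. The coordination systems remain sparse and positive definite, and at most $2b$ outer iterations need more than one of them. For 2-assigned problems satisfying Assumption~\ref{ass}, the worst-case number of neighbor rounds is $\Theta(n_c\log\log(1/\varepsilon))$ as $\varepsilon\to0$, the same as for regular problems.

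The parameters $\rho$ and $M$ have to exceed problem-dependent thresholds. In the polyhedral case our threshold for $M$ is exponential in $b$, and the guaranteed neighborhood shrinks accordingly. The doubly logarithmic bound presumes exact arithmetic and exact local solves. Sharper constants, a decentralized globalization and a numerical evaluation are left for future work.

\appendix

We use Hoffman's theorem \cite{Hof}: for a fixed solvable system of linear equations and inequalities, the distance of any point to the solution set is at most a constant times its violation of the system.

\begin{proof}[Proof of Lemma~\ref{lem:suff}]
Take $U$ so small that $\hat x_i\in X_i$ for all $\hat p\in U$. By compactness, for large $\rho$ and every $\hat p\in\cZ$ the function
\[
\xi\mapsto f_i(\xi)+\hat\kappa_i^\top h_i(\xi)+\hat\lambda^\top A_i\xi+\tfrac\rho2\|\xi-\hat x_i\|_{\Sigma_i}^2
\]
is $1$-strongly convex on $X_i$. Its gradient vanishes at $\hat x_i$. A solution $x_i$ of \eqref{eq:local} exists, since the feasible set is compact and contains $\hat x_i$. From $\hat\kappa_i^\top h_i(x_i)\le0=\hat\kappa_i^\top h_i(\hat x_i)$ we get
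\[
f_i(x_i)-f_i(\hat x_i)+\hat\lambda^\top A_i(x_i-\hat x_i)+\tfrac\rho2\|x_i-\hat x_i\|_{\Sigma_i}^2\ge\tfrac12\|x_i-\hat x_i\|^2 .
\]
The objective of \eqref{eq:local} is no larger at $x_i$ than at $\hat x_i$. Combining the two inequalities gives
\[
\tfrac12\|x_i-\hat x_i\|^2\le(x_i-\hat x_i)^\top\big(\rho\Sigma_i(z_i-\hat x_i)-A_i^\top(\lambda-\hat\lambda)\big).
\]
The other entries of $p$ and $q$ agree, so (ii) follows.

In case (a) we use the following known fact, which needs no constraint qualification \cite[Sec.~1.3]{IS}. If SOSC holds at a KKT point and $\mathcal M$ is the polyhedron of multipliers of $x^\star$, then near that point
\[
\|x-x^\star\|+\dist((\kappa,\lambda),\mathcal M)=O\big(\|\nabla_x\mathcal L(x,\kappa,\lambda)\|+\|Ax\|+\|\min(-h(x),\kappa)\|\big),
\]
where $\mathcal L$ is the Lagrangian. By \eqref{eq:flow} and \eqref{eq:min}, both the right-hand side and $\|s-Tx\|$ are $O(r(p))$. This gives (i). It also shows that the KKT set is locally $\{x^\star\}\times\mathcal M\times\{Tx^\star\}$, on which all $\pi_j$ are affine.

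In case (b), $\Phi$ is affine. Since $\cD$ is a finite union of polyhedra, so is $\Phi^{-1}(\cD)$. For $p$ near $p^\star$, a piece of $\cD$ nearest to $\Phi(p)$ contains $\Phi(p^\star)$. Hoffman's theorem for the preimages of these finitely many pieces gives (i).
\end{proof}

\begin{lemma}[Restoring degenerate pairs]\label{lem:hoff}
Let the KKT set be polyhedral. There is $H\ge1$ with the following property. For every $\hat p\in\cZ$ near $p^\star$ and every $\mathcal J\subset\cB^\star$, some $\tilde p\in\cZ$ satisfies $\pi_j(\tilde p)=0$ for $j\in\mathcal J$ and $\|\tilde p-\hat p\|\le H\max_{j\in\mathcal J}\|\pi_j(\hat p)\|$. The empty maximum is $0$.
\end{lemma}

\begin{proof}
A KKT point $\hat p$ close enough to $p^\star$ lies in one of the given polyhedra, say $\mathcal Y$, that also contains $p^\star$. The conditions $p\in\mathcal Y$ and $\pi_j(p)=0$ for $j\in\mathcal J$ form a linear system solved by $p^\star$. The point $\hat p$ can violate only the latter equations. Hoffman's theorem gives $\tilde p$, with a common constant for the finitely many pairs $(\mathcal Y,\mathcal J)$. Since $\tilde p\to p^\star$ as $\hat p\to p^\star$, we have $\tilde p\in\cZ$.
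\end{proof}

\begin{thebibliography}{99}
\bibitem{HFD} B. Houska, J. Frasch, and M. Diehl, ``An augmented Lagrangian based algorithm for distributed nonconvex optimization,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
\bibitem{EJHF} A. Engelmann, Y. Jiang, B. Houska, and T. Faulwasser, ``Decomposition of non-convex optimization via bi-level distributed ALADIN,'' arXiv:1903.11280, 2019; \emph{IEEE Trans. Control Netw. Syst.}, vol. 7, 2020.
\bibitem{SEF} G. Stomberg, A. Engelmann, and T. Faulwasser, ``Decentralized non-convex optimization via bi-level SQP and ADMM,'' arXiv:2204.08786, 2022.
\bibitem{PVG} M. Pierer von Esch, A. V\"olz, and K. Graichen, ``Enforcing convergence in sensitivity-based distributed programming via transformed primal-dual updates,'' arXiv:2509.15938, 2025.
\bibitem{Dai} X. Dai, Y. Jiang, Y. Guo, C. N. Jones, M. Diehl, and V. Hagenmeyer, ``Distributed AC optimal power flow: A scalable solution for large-scale problems,'' arXiv:2503.24086, 2025.
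\bibitem{Du} X. Du, J. Wang, K. H. Johansson, and A. I. Rikos, ``Distributed and decentralized optimization algorithms via consensus ALADIN,'' arXiv:2605.20638, 2026.
\bibitem{ZYB} J. Zhang, K. You, and T. Ba\c{s}ar, ``Distributed adaptive Newton methods with global superlinear convergence,'' arXiv:2002.07378, 2020.
\bibitem{FJKM} L. Fodor, D. Jakoveti\'c, N. Kreji\'c, and G. Malaspina, ``Parallel inexact Levenberg--Marquardt method for nearly-separable nonlinear least squares,'' arXiv:2312.09064, 2023.
\bibitem{FS} D. Fern\'andez and M. Solodov, ``Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems,'' \emph{Math. Program.}, vol. 125, 2010.
\bibitem{HS} N. T. V. Hang and E. Sarabi, ``Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems,'' arXiv:2610.13741, 2026.
\bibitem{YF} N. Yamashita and M. Fukushima, ``On the rate of convergence of the Levenberg--Marquardt method,'' \emph{Computing Suppl.}, vol. 15, 2001.
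\bibitem{FHIS} A. Fischer, M. Herrich, A. F. Izmailov, and M. V. Solodov, ``Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions,'' \emph{Comput. Optim. Appl.}, vol. 63, 2016.
\bibitem{DES} R. S. Dembo, S. C. Eisenstat, and T. Steihaug, ``Inexact Newton methods,'' \emph{SIAM J. Numer. Anal.}, vol. 19, 1982.
\bibitem{FFH} F. Facchinei, A. Fischer, and M. Herrich, ``A family of Newton methods for nonsmooth constrained systems with nonisolated solutions,'' \emph{Math. Methods Oper. Res.}, vol. 77, 2013.
\bibitem{FFK} F. Facchinei, A. Fischer, and C. Kanzow, ``On the accurate identification of active constraints,'' \emph{SIAM J. Optim.}, vol. 9, 1998.
\bibitem{W} S. J. Wright, ``Constraint identification and algorithm stabilization for degenerate nonlinear programs,'' \emph{Math. Program.}, vol. 95, 2003.
\bibitem{LRW} P. J. Lanzkron, D. J. Rose, and J. T. Wilkes, ``An analysis of approximate nonlinear elimination,'' \emph{SIAM J. Sci. Comput.}, vol. 17, 1996.
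\bibitem{CG} A. T. Chronopoulos and C. W. Gear, ``$s$-step iterative methods for symmetric linear systems,'' \emph{J. Comput. Appl. Math.}, vol. 25, 1989.
\bibitem{ASS} Y. Arjevani, O. Shamir, and R. Shiff, ``Oracle complexity of second-order methods for smooth convex optimization,'' \emph{Math. Program.}, vol. 178, 2019.
\bibitem{SBBLM} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{Hof} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol. 49, 1952.
\bibitem{IS} A. F. Izmailov and M. V. Solodov, \emph{Newton-Type Methods for Optimization and Variational Problems}. Springer, 2014.
\end{thebibliography}

\end{document}
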